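# The convex hull of a joint probabilistic constraint with a fixed number of rows and equally likely scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** Luedtke, Ahmed and Nemhauser described the convex hull of their extended formulation for a single row of a probabilistic constraint with random right-hand side and equally likely scenarios. We treat any fixed number $m$ of rows simultaneously. With $n$ equally likely scenarios, of which at most $p$ may be violated, we give an exact formulation of the convex hull with $(n+p^{(m+1)/2})\,p^{o(1)}$ inequalities. The disjunctive formulation has $O(np^m)$. We also prove that, for $n\ge 2p$, some instances require $p^{\lceil m/2\rceil-o(1)}$ inequalities in every exact linear formulation. Thus the exponent $(m+1)/2$ is optimal for every odd $m$, and within $1/2$ of optimal for every even $m$.

**Keywords** Probabilistic constraints · Mixing set · Extended formulations · Extension complexity

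**Mathematics Subject Classification** 90C11 · 90C15 · 90C57

## 1 Introduction

We study the joint probabilistic constraint in the problem

$$\min\{cx : x\in X,\ P\{Tx\ge \xi\}\ge 1-\epsilon\},$$

where $T$ has $m$ rows. We make two assumptions throughout.

(A1) The matrix $T$ is deterministic, and $\xi$ is drawn uniformly from a list of $n$ scenarios, which need not be distinct.

(A2) The number of rows $m$ is fixed. Constants in asymptotic bounds may depend on it.

Under A1, the constraint says that at most $p=\lfloor\epsilon n\rfloor$ scenarios are violated. Luedtke, Ahmed and Nemhauser [1] model each row by a chain of $p$ binary variables. Their main polyhedral result [1, Theorem 8] describes the convex hull of this model for one row. They conclude that better bounds will require relaxations involving several rows at once.

Much of the later work concerns a single row. Larger classes of valid inequalities were found by Küçükyavuz [2], Abdi and Fukasawa [3], Zhao, Huang and Zeng [4], and Davarnia and Rahimian [5]. Küçükyavuz also gave a compact exact formulation for one row, based on a disjunction over the relevant values of its continuous variable.

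For several rows, intersecting the single-row hulls suffices if the bound on the number of violations is dropped [6,7]; see also [8]. A different two-row set is studied in [9]. With the bound present, [2] gives stronger relaxations, and an exact compact formulation in a special case. In general, one can apply the disjunction to all rows at once [10], which takes $O(np^m)$ inequalities. We know of no better general bound in the literature.

We extend the convex hull result of [1] from one row to $m$ rows, using additional continuous variables and

$$\bigl(n+p^{(m+1)/2}\bigr)\,2^{O(\sqrt{\log p})}$$

inequalities. For fixed $\epsilon$, this replaces $O(n^{m+1})$ by $n^{(m+1)/2+o(1)}$. We then prove a worst-case lower bound of $p^{\lceil m/2\rceil-o(1)}$ for $n\ge2p$. It needs no complexity assumption, and holds even after the chain variables are projected out. The exponents agree for odd $m$. For even $m$, a gap of $1/2$ remains.

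The upper bound comes from a dynamic program. Its partitions adapt those of Overmars and Yap [11], and it stores only a short window of cardinalities, an idea used by Chan and Har-Peled [12]. It coarsens half of the rows while refining the others, as in butterfly algorithms [13]. Its main operation is min-plus convolution with a convex sequence. This takes linear time [14], but a fast algorithm does not by itself give a small formulation, so we construct one. We then dualize, following Martin [15].

The lower bound uses the covering argument of Yannakakis [16] and the sunflower lemma [17]. The instance extends the counting behind the CLIQUE reduction of [1, Theorem 1]. The valid inequalities we use are inspired by unique disjointness [18] and by brambles [19]. A random choice made after the formulation is fixed, followed by a union bound, also appears in [20].

Section 2 states the model. Section 3 constructs the extended formulation, Sect. 4 proves the lower bound, and Sect. 5 discusses what remains open.

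## 2 The MIP formulation

Let $N=\{1,\dots,n\}$ and $2\le p<n$. After a translation, the scenarios $\xi_1,\dots,\xi_n$ are nonnegative. With $v=Tx$, the constraint is modeled by

$$F=\Bigl\{(v,z)\in\mathbb R^m_+\times\{0,1\}^n : \sum_{i\in N}z_i\le p,\ \ v+\xi_iz_i\ge\xi_i\ \ (i\in N)\Bigr\}.$$

For each row $j$, let $\sigma_j$ be a permutation of $N$ such that $h_{jk}:=\xi_{\sigma_j(k),j}$ is nonincreasing in $k$. Let $E$ be the set of $(v,z,w)\in\mathbb R^m_+\times\{0,1\}^{n+mp}$ satisfying

$$v_j+\sum_{k=1}^p(h_{jk}-h_{j,k+1})w_{jk}\ge h_{j1}\qquad\text{for all }j,\tag{1}$$

$$w_{j1}\ge\dots\ge w_{jp},\quad z_{\sigma_j(k)}\ge w_{jk}\quad\text{for all }j,k,\qquad \sum_{i\in N}z_i\le p.\tag{2}$$

Theorem 5 of [1], applied to each row, gives $\operatorname{Proj}_{(v,z)}(E)=F$. Theorem 8 of [1] describes $\operatorname{conv}(E)$ when $m=1$. Imposing that description on each row is not enough when $m>1$.

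*Example 1* Let $m=2$, $n=5$ and $p=2$, and let $\sigma_1$ and $\sigma_2$ begin with $1,2$ and with $3,4$, respectively. Consider $z=(1,1,1,1,2)/3$ and $w_{jk}=1/3$ for all $j,k$, with $v$ large. For row 1, this is an average of feasible points with violated sets $\{1,2\}$, $\{3,5\}$ and $\{4,5\}$. Row 2 is symmetric. However, the point violates $w_{12}+w_{22}+z_5\le1$, which is valid for $E$. □

An *extended formulation* of a polyhedron is a system of linear equations and inequalities whose solution set projects onto it. The *extension complexity* $\operatorname{xc}$ is the least number of inequalities in such a system. As usual, equations are not counted. Clearly $\operatorname{xc}(\operatorname{conv}F)\le\operatorname{xc}(\operatorname{conv}E)$.

## 3 An exact extended formulation

We first formulate convolution with a convex sequence. In Sect. 3.2 we reduce optimization over $E$ to such convolutions.

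### 3.1 Convex convolutions

Call a function on a rectangle in $\mathbb Z^2$ *simple* if it is a sum of nonnegative functions of $x$, of $y$ and of $x-y$. Equivalently, it is a conic combination of the indicators of the rows, columns and diagonals of the rectangle. Every nonnegative function of the form $f(x)+g(y)$ is simple.

For a finite set $I\subset\mathbb Z$, put $\Phi_I(x)=|\{i\in I:i<x\}|$ and

$$H_I(x,y)=\Phi_I(x)-\Phi_I(y)+\min\{(y-x)^+,\,8|I|\}.$$

For $t\in\mathbb Z$, we call $H_I(x,y+t)$ and $H_I(y+t,x)$ *elementary functions of weight* $|I|$. They are nonnegative, and the class is invariant under translations and under exchanging $x$ and $y$. Since $0\le\Phi_I\le|I|$,

$$9\mu-h\ \text{ is simple whenever $h$ is elementary of weight $\mu$.}\tag{3}$$

**Lemma 1** *For $q\ge2$, there is a set of at most $q\,2^{O(\sqrt{\log q})}$ nonnegative functions on $\{0,\dots,q-1\}^2$ whose conic hull contains the restriction of every elementary function.*

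*Proof* Fix an integer $K\ge2$. We build such a set $\mathcal D_q$ for $q=1,K,K^2,\dots$, starting with $\mathcal D_1=\{1\}$.

For $q=KD$, divide the square into cells $[aD,(a+1)D)\times[bD,(b+1)D)$, indexed by $(a,b)\in\{0,\dots,K-1\}^2$. Put
$$u_i=(4i,\,-4(109-i)),\qquad i=1,\dots,108.$$
No two of these vectors are parallel. A *line* is a nonempty set consisting of all cells whose indices lie in one coset of some $\mathbb Zu_i$. Counting the last cell of each line shows that there are at most $436K$ lines for each $i$. The set $\mathcal D_q$ consists of:

- the indicators of the rows, columns and diagonals of each cell;
- for each line and each $d\in\mathcal D_D$, the function that equals a translate of $d$ on every cell of the line and vanishes elsewhere.

With $c=108\cdot436$, we have $|\mathcal D_{KD}|\le4K^2D+cK|\mathcal D_D|$. Hence $|\mathcal D_{K^r}|\le(4K+1)c^rK^r$. For general $q$, take $r=\lceil\sqrt{\log_2q}\rceil$ and $K=2^r$, and restrict to the smaller square. Since $q\le K^r\le4^rq$, the size bound follows.

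We prove by induction that $\mathcal D_q$ generates every elementary function. By symmetry of the construction, it suffices to consider $S(x,y)=H_I(x,y')$, where $y'=y+t$. For a cell $(a,b)$, put $b'=b+\lfloor t/D\rfloor$, so that $y'\in[b'D,(b'+2)D)$ on the cell. Call the cell *critical* if $|a-b'|\le1$.

On a critical cell $C$, both $x$ and $y'$ lie in the integer interval $J_C=[(a-1)D,(a+3)D)$. If $|J_C\cap I|\le|J_C\setminus I|$, set $h_C=H_{J_C\cap I}(x,y')$. Otherwise $8|I|>|J_C|$, so on $C$ we have
$$S=\Phi_{J_C\setminus I}(y')-\Phi_{J_C\setminus I}(x)+(x-y')^+,$$
and we set $h_C=H_{J_C\setminus I}(y',x)$. In both cases, $S-h_C$ is a nonnegative function of $x-y$ on $C$, and $h_C$ has weight
$$\mu_C=\min\{|J_C\cap I|,\,|J_C\setminus I|\}.$$

For a noncritical cell, define its *gap* to be $\Gamma=[(b'+2)D,aD)$ if $a\ge b'+2$, and $\Gamma=[(a+1)D,b'D)$ if $b'\ge a+2$. Put $\rho=\min\{|\Gamma\cap I|,|\Gamma\setminus I|\}$. Then $S-\rho$ is simple on the cell, as the following three cases show.

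- If $a\ge b'+2$, then $S=|[y',x)\cap I|$. This has the form $f(x)+g(y)$ and is at least $\rho$.
- If $b'\ge a+2$ and $|\Gamma|\le2|I|$, then $0<y'-x<4|\Gamma|\le8|I|$. So $S=|[x,y')\setminus I|$, and the same argument applies.
- If $b'\ge a+2$ and $|\Gamma|>2|I|$, then $y'-x>2|I|$. Now use $\rho\le|I|$ and
$$S-|I|=\Phi_I(x)+\bigl(|I|-\Phi_I(y')\bigr)+\bigl(\min\{y'-x,8|I|\}-2|I|\bigr).$$

For each critical cell $C$ and each $i$, copy $h_C/108$ onto every cell of the line through $C$ in direction $u_i$. Let $S_1$ be the sum of all these copies. By induction, $S_1$ lies in the conic hull of $\mathcal D_q$. It remains to show that $S-S_1$ is simple on every cell.

Moving from $C$ to another cell on one of its lines changes $a$ and $b'$ by at least $4$ each, in opposite directions. The new cell is therefore noncritical, and its gap contains $J_C$. In particular, $S_1=h_C$ on each critical cell $C$, which settles those cells.

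On a noncritical cell, $S_1$ is a sum of translates of $h_C/108$ over distinct critical cells $C$ with $J_C\subseteq\Gamma$. An integer lies in $J_C$ for at most $12$ critical cells, so these cells satisfy $\sum_C\mu_C\le12\rho$. Writing $h_C$ also for its translate,

$$S-S_1=(S-\rho)+\frac1{108}\sum_C(9\mu_C-h_C)+\Bigl(\rho-\frac1{12}\sum_C\mu_C\Bigr),$$

which is simple by (3). □

**Lemma 2** *Let $I_1,I_2,I_3$ be nonempty integer intervals with at most $q$ elements, where $q\ge2$. There is a homogeneous linear system in $f\in\mathbb R^{I_1}$, $g\in\mathbb R^{I_2}$, $\psi\in\mathbb R^{I_3}$ and additional variables, with at most $q\,2^{O(\sqrt{\log q})}$ inequalities, that has the following properties. Every solution satisfies*

$$f(x)\le g(y)+\psi(x-y)\qquad\text{for all }x\in I_1,\ y\in I_2\text{ with }x-y\in I_3.\tag{4}$$

*Conversely, every $(f,g,\psi)$ that satisfies* (4) *with $\psi$ convex extends to a solution.*

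*Proof* Introduce variables for the needed values of $\psi$ outside $I_3$. Let $\mathcal D$ consist of the functions of Lemma 1, translated and restricted to $I_1\times I_2$, together with the indicators of the rows, columns and diagonals. The system is

$$g(y)+\psi(x-y)-f(x)=\sum_{d\in\mathcal D}\mu_d\,d(x,y)\quad\text{on }I_1\times I_2,\qquad\mu\ge0.$$

It clearly implies (4).

Conversely, suppose (4) holds and $\psi$ is convex. Extend $\psi$ convexly, with slopes steep enough that the left-hand side $S(x,y)$ is nonnegative on all of $I_1\times I_2$. A finite convex sequence is an affine function plus a conic combination of functions $s\mapsto(t-s)^+$. Hence

$$S(x,y)=f_1(x)+g_1(y)+\sum_t a_t\,(y+t-x)^+,\qquad a_t\ge0.$$

Consider a finite game in which the minimizer chooses $(x,y)\in I_1\times I_2$. The maximizer chooses, for each $t$, a subset $J_t$ of a fixed finite interval containing all values of $x$ and $y+t$. The payoff is

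$$f_1(x)+g_1(y)+\sum_t a_t\bigl(\Phi_{J_t}(y+t)-\Phi_{J_t}(x)\bigr).$$

Fix a mixed strategy of the minimizer. The expected payoff depends only on its marginals, so we may assume that $x$ and $y$ are nondecreasing functions of one uniform random variable. Then, for all $i$ and $t$, one of the events $\{i<x\}$ and $\{i<y+t\}$ contains the other. Put $i$ in $J_t$ when the second contains the first. With this choice, the payoff equals $S(x,y)\ge0$ almost surely.

By the minimax theorem, there are random sets $J_t$ whose expected payoff $S_0(x,y)$ is nonnegative at every $(x,y)$. As $S_0$ is a function of $x$ plus a function of $y$, it is simple. Finally,

$$S-S_0=\sum_t a_t\,\mathbb E\bigl[\Phi_{J_t}(x)-\Phi_{J_t}(y+t)+(y+t-x)^+\bigr].$$

Each bracket is an elementary function plus a nonnegative function of $x-y$. By Lemma 1, $S$ lies in the conic hull of $\mathcal D$. □

### 3.2 Any fixed number of rows

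**Theorem 1** *For each fixed $m\ge1$, all $2\le p<n$ and all $\xi_1,\dots,\xi_n\in\mathbb R^m_+$,*

$$\operatorname{xc}(\operatorname{conv}E)\le\bigl(n+p^{(m+1)/2}\bigr)\,2^{O(\sqrt{\log p})}.$$

*Proof* Let $P$ be the convex hull of the binary solutions $(z,w)$ of (2). As in [1, Claim 8.1], $\operatorname{conv}(E)$ is obtained by adding the $m$ inequalities (1) to $P$. Indeed, one can write $(z,w)$ as a convex combination of binary points and give each of them the same slack in (1). So it suffices to bound $\operatorname{xc}(P)$. Claim 1.1 gives a dynamic program for

$$\operatorname{Val}(\alpha,\gamma)=\min\{\alpha z+\gamma w:(z,w)\in P\},$$

and Claim 1.2 converts it into a formulation.

We begin with notation. Encode a binary $w$ by $k\in\{0,\dots,p\}^m$, where $k_j=\sum_lw_{jl}$. Put
$$c_j(k_j)=\sum_{l\le k_j}\gamma_{jl},\qquad U(k)=\{\sigma_j(l):1\le j\le m,\ 1\le l\le k_j\}.$$
Let $N'$ be $N$ together with $p$ dummy elements having $\alpha_i=0$, and write $\alpha(Z)=\sum_{i\in Z}\alpha_i$. Then

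$$\operatorname{Val}=\min\Bigl\{\sum_jc_j(k_j)+\alpha(Z):U(k)\subseteq Z\subseteq N',\ |Z|=p\Bigr\}.$$

A *box* is a product of integer intervals $[l_j,u_j]\subseteq[0,p]$ over some set of rows. Its *crossing set* is
$$\operatorname{Cr}(C)=\bigcup_j\{\sigma_j(l):l_j<l\le u_j\},$$
where $j$ ranges over the rows of $C$. If $i\notin\operatorname{Cr}(C)$, then moving the corresponding coordinates of $k$ within $C$ does not affect whether $i\in U(k)$.

Let $\Lambda$ be the least power of $4$ exceeding $p$. For $\lambda=1,2,4,\dots,\Lambda$, a *$\lambda$-cube* is a box whose intervals have the form $[a\lambda,(a+1)\lambda)\cap[0,p]$. Its crossing set has fewer than $m\lambda$ elements.

Split the rows into sets $A$ and $B$ with $|A|=\lceil m/2\rceil$ and $|B|=\lfloor m/2\rfloor$. For $X\subseteq N'$, define the *window*
$$W(X)=\{|Z\cap X|:Z\subseteq N',\ |Z|=p\}.$$
This is an interval with at most $1+\min\{|X|,|N'\setminus X|,p\}$ elements. For a box $Q$ in the rows $A$, define two *tables* indexed by $t\in W(X)$:

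$$\begin{aligned}\Psi[k,X](t)&=\min\{\alpha(Z):U(k)\cap X\subseteq Z\subseteq X,\ |Z|=t\},\\ T[Q,k_B,X](t)&=\min_{k_A\in Q}\Bigl\{\sum_{j\in A}c_j(k_j)+\Psi[(k_A,k_B),X](t)\Bigr\}.\end{aligned}$$

In each table, an entry is finite exactly when $t$ is at least a threshold that does not depend on $(\alpha,\gamma)$. The finite part of $\Psi[k,X]$ is convex, because its increments are sorted values of $\alpha_i$.

Write $(g\,\square\,\psi)(t)=\min_s\{g(s)+\psi(t-s)\}$. Let $X$ and $Y$ be disjoint. If $Z\subseteq X\cup Y$ and $|Z|\in W(X\cup Y)$, then $|Z\cap X|\in W(X)$ and $|Z\cap Y|\in W(Y)$. Hence, on $W(X\cup Y)$,

$$\Psi[k,X\cup Y]=\Psi[k,X]\,\square\,\Psi[k,Y].\tag{5}$$

If also $Y\cap\operatorname{Cr}(Q)=\emptyset$, then for any $k=(k_A,k_B)$ with $k_A\in Q$,

$$T[Q,k_B,X\cup Y]=T[Q,k_B,X]\,\square\,\Psi[k,Y].\tag{6}$$

An *operation* is one of the following: creating a table whose finite entries are linear in $(\alpha,\gamma)$; taking the entrywise minimum of two tables; or convolving a table with a convex table and keeping an interval of the result. Its *cost* is the largest length of a table involved.

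*Claim 1.1* A sequence of operations that does not depend on $(\alpha,\gamma)$ computes $\operatorname{Val}$ at total cost $O((n+p^{(m+1)/2})\log^2p)$.

*Proof* Any table $\Psi[k,Y]$ can be computed from singletons by applying (5) along a balanced binary tree. All windows have length at most $p+1$, so the cost is $O((|Y|+1)\log p)$. We call this the direct method.

Next, consider the $\lambda$-cubes $C$ in all $m$ rows, for $\lambda\ge\sqrt\Lambda$. We compute
$$\Psi_C=\Psi[k,N'\setminus\operatorname{Cr}(C)],$$
which is the same for all $k\in C$. For $\lambda=\Lambda$, use the direct method. Otherwise, let $C^+$ be the $2\lambda$-cube containing $C$, and convolve $\Psi_{C^+}$ with the directly computed table $\Psi[k,\operatorname{Cr}(C^+)\setminus\operatorname{Cr}(C)]$. This costs $O(\lambda\log p)$ for each of at most $(\Lambda/\lambda)^m$ cubes, and so $O(p^{(m+1)/2}\log p)$ for each $\lambda$.

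We now describe the main recursion. For a $\lambda$-cube $Q$ in the rows $A$, partition $\{0,\dots,p\}^B$ into boxes as follows. Cut axis $j\in B$ between $l-1$ and $l$ whenever $l$ is a multiple of $\Lambda/\lambda$ or $\sigma_j(l)\in\operatorname{Cr}(Q)$. The resulting partition $\mathcal R_\lambda(Q)$ has $O(\lambda^{|B|})$ boxes, and each box $R$ satisfies
$$\operatorname{Cr}(R)\cap\operatorname{Cr}(Q)=\emptyset,\qquad|\operatorname{Cr}(R)|\le m\Lambda/\lambda.$$
For each such pair $(Q,R)$, we compute $T[Q,k_B,X]$ with $k_B\in R$ and

$$X=\begin{cases}\operatorname{Cr}(Q)&\text{if }\lambda\le\sqrt\Lambda,\\ N'\setminus\operatorname{Cr}(R)&\text{if }\lambda>\sqrt\Lambda.\end{cases}$$

In both cases $\operatorname{Cr}(Q)\subseteq X\subseteq N'\setminus\operatorname{Cr}(R)$, so the table does not depend on the choice of $k_B\in R$. Its length is $O(L_\lambda)$, where $L_\lambda=\min\{\lambda,\Lambda/\lambda\}$.

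For $\lambda=1$, the cube is a point, $X=\emptyset$, and the only entry is $\sum_{j\in A}c_j(k_j)$. For $\lambda>1$, let $Q'$ be one of the at most $2^m$ $(\lambda/2)$-cubes in $Q$. The partition $\mathcal R_\lambda(Q)$ refines $\mathcal R_{\lambda/2}(Q')$, so $R$ lies in a box $R'$ of the latter. The set $X'$ of the pair $(Q',R')$ is contained in $X$, and $Y=X\setminus X'$ is disjoint from $\operatorname{Cr}(Q')$. Thus (6) gives $T[Q',k_B,X]$ from the table of $(Q',R')$ and $\Psi[k,Y]$, where $k\in Q'\times R$. Taking the minimum over $Q'$ gives the table of $(Q,R)$.

It remains to obtain $\Psi[k,Y]$.

- If $\lambda\le\sqrt\Lambda$, then $Y\subseteq\operatorname{Cr}(Q)$. If $\lambda>2\sqrt\Lambda$, then $Y\subseteq\operatorname{Cr}(R')$. In both cases $|Y|=O(L_\lambda)$, and we use the direct method.
- If $\lambda=2\sqrt\Lambda$, then $Y=N'\setminus\operatorname{Cr}(Q'\times R)$, and $Q'\times R$ lies in a $\sqrt\Lambda$-cube $C$. We convolve $\Psi_C$ with the directly computed table $\Psi[k,Y\cap\operatorname{Cr}(C)]$. All three tables have length $O(\sqrt\Lambda)$.

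So each pair costs $O(L_\lambda\log p)$. For both parities of $m$,

$$(\Lambda/\lambda)^{|A|}\,\lambda^{|B|}\,L_\lambda\le\Lambda^{(m+1)/2}.$$

Hence each of the $O(\log p)$ levels costs $O(p^{(m+1)/2}\log p)$.

At $\lambda=\Lambda$, we have $Q=\{0,\dots,p\}^A$, every $R$ is a point, and $X=N'$. Therefore
$$\operatorname{Val}=\min_{k_B}\Bigl\{T[Q,k_B,N'](p)+\sum_{j\in B}c_j(k_j)\Bigr\},$$
which takes $O(p^{|B|})$ further operations on tables of length one. □

*Claim 1.2* $\operatorname{xc}(P)\le(n+p^{(m+1)/2})\,2^{O(\sqrt{\log p})}$.

*Proof* Introduce a variable for each finite entry of each table in Claim 1.1. Define the initial tables by linear equations. For a minimum, require each output entry to be at most the corresponding finite input entries. For a convolution, impose the system of Lemma 2, with $f$ as the output. Finally, require a variable $\beta$ to be at most the last output.

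By induction, each table variable in any solution is at most its true value. Conversely, the true values extend to a solution, since the true tables $\Psi$ are convex. So this homogeneous system projects onto
$$\{(\alpha,\gamma,\beta):\beta\le\operatorname{Val}(\alpha,\gamma)\},$$
the cone of valid inequalities for $P$. By Lemma 2 and Claim 1.1, its number of inequalities is within the stated bound.

Write the system as $My\ge0$, $M'y=0$, where $y=(\alpha,\gamma,\beta,u)$. A point $(z,w)$ lies in $P$ if and only if $\alpha z+\gamma w-\beta\ge0$ for every solution $y$. By Farkas' lemma, this holds if and only if there are $\pi\ge0$ and $\pi'$ with
$$(z,w,-1,0)=\pi M+\pi'M'.$$
This is an extended formulation of $P$ with one inequality for each row of $M$. The claim and the theorem follow. □

## 4 A lower bound

We next show that no choice of additional variables can improve the exponent in Theorem 1 when $m$ is odd.

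**Theorem 2** *Fix $m\ge1$ and $\eta>0$. For all sufficiently large $p$ and all $n\ge2p$, there are scenarios $\xi_1,\dots,\xi_n\in\mathbb Z^m_+$ such that*

$$\operatorname{xc}(\operatorname{conv}F)\ge\max\{n,\ p^{\lceil m/2\rceil-\eta}\}.$$

*Proof* The set $\operatorname{conv}(F)$ always projects onto the $n$-dimensional polytope $\{z\in[0,1]^n:\sum_i z_i\le p\}$, so its extension complexity is at least $n$. This settles $m\le2$. Adding a zero row cannot lower the extension complexity. We may therefore assume $m=2g+1$ with $g\ge1$.

The proof has four steps. Claim 2.1 constructs the instance and turns a formulation into a family of sets. Claim 2.2 selects many vertices whose differences are hard to split. Claims 2.3 and 2.4 construct a valid inequality that rules out a small family.

Fix a prime $b$ and an integer $r\ge2$, to be chosen at the end. Constants below may depend on $m$, $b$ and $r$. Let $\kappa$ be the largest integer with $m^2(r+1)(mb)^{r\kappa}\le p$. Put $q=b^\kappa$ and $\ell=r\kappa$. All asymptotic statements refer to $\kappa\to\infty$.

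Let $s$ be a most frequent coordinate sum among the vectors of $\{0,\dots,b-1\}^m$. Let $\Omega$ be the set of $m\times\ell$ matrices with entries in $\{0,\dots,b-1\}$ whose columns all sum to $s$. There are at most $mb$ possible sums, so

$$|\Omega|\ge(b^{m-1}/m)^\ell=q^{2gr}m^{-\ell}.\tag{7}$$

Divide each row $x_j$ of $x\in\Omega$ into $r$ consecutive *blocks* of length $\kappa$. Call a function on $\Omega$ *local* if it is a sum of terms that each depend only on the first $i$ blocks of one row and the first $r-i$ blocks of another. The rows and the index $i\in\{0,\dots,r\}$ may vary from term to term. In particular, any function of a single row is local.

*Claim 2.1* There is an instance with the following property. If $S=\operatorname{xc}(\operatorname{conv}F)$, then there are sets $R_0,\dots,R_S\subseteq\Omega$ such that, for every nonnegative local function $f$ and every $x^*$ with $f(x^*)>0$, some $R_i$ satisfies
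$$x^*\in R_i\subseteq\{x:f(x)>0\}.$$

*Proof* Read each word in $\{0,\dots,b-1\}^\ell$ as an integer in base $mb$, most significant digit first. Let $\mathcal K$ be the set of these integers. For $0\le i\le r$, put $u_i(k)=\lfloor k/(mb)^{(r-i)\kappa}\rfloor$, which encodes the first $i$ blocks. Adding $m$ elements of $\mathcal K$ produces no carries. So $\sum_ju_i(k_j)=u_i(\sum_jk_j)$ for $k\in\mathcal K^m$. Also, $\Omega$ corresponds to the vectors with $\sum_jk_j=\sigma^*$, where $\sigma^*$ has all $\ell$ digits equal to $s$.

Create one scenario for each integer tuple $(j,j',i,t,t')$ with
$$1\le j,j'\le m,\quad 0\le i\le r,\quad 0\le t\le\max u_i(\mathcal K),\quad 0\le t'\le\max u_{r-i}(\mathcal K).$$
Its vector is the componentwise least $k\in\mathcal K^m$ satisfying

$$u_i(k_j)\ge t\quad\text{and}\quad u_{r-i}(k_{j'})\ge t'.\tag{8}$$

There are $n_0\le m^2(r+1)(mb)^\ell\le p$ such scenarios. A vector $k\in\mathcal K^m$ dominates a scenario exactly when (8) holds. The number it dominates is therefore $G(\sum_jk_j)$, where
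$$G(\sigma)=\sum_{i=0}^r\bigl(u_i(\sigma)+m\bigr)\bigl(u_{r-i}(\sigma)+m\bigr).$$
The function $G$ is strictly increasing on the nonnegative integers.

Add $n-n_0$ zero scenarios. Restrict to the face on which $z_i=1$ for a fixed set of $p-n_0+G(\sigma^*)$ of them and $z_i=0$ for the other added scenarios. This is possible because $G(\sigma^*)\le n_0\le p\le n/2$. At a point $(v,z)\in F$ on this face, at least $G(\sigma^*)$ of the original scenarios have $z_i=0$. Round each $v_j$ down to $k_j\in\mathcal K$. Then $k$ dominates these scenarios, so
$$\sum_jv_j\ge\sum_jk_j\ge\sigma^*.$$
Equality holds exactly when $v=k$ corresponds to a member of $\Omega$ and the original scenarios with $z_i=0$ are precisely those dominated by $k$. We obtain a face of $\operatorname{conv}(F)$ that is the convex hull of one point for each $x\in\Omega$. At these points, the variables $1-z_i$ are the indicators of the conditions (8). These indicators span all local functions.

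Add the equations of this face to a formulation with $S$ inequalities, and choose a feasible lift of each $x\in\Omega$. Let $R_0=\Omega$, and let $R_i$ be the set of $x$ whose lift satisfies inequality $i$ strictly. A nonnegative local function $f$ extends to an affine function that is nonnegative on the face. By Farkas' lemma, it is a conic combination of the constant $1$ and the $S$ slacks. A term of this combination that is positive at $x^*$ gives the required set. □

From now on, matrix arithmetic is over $\mathbb F_b$. Let $\delta\in\mathbb F_b^{m\times\ell}$ have rows summing to zero, as every difference of two members of $\Omega$ does. Let $e_j\in\{0,\dots,r\}$ be the number of leading zero blocks of $\delta_j$, and let $V\subseteq\mathbb F_b^m$ be the column space of $\delta$. We call $(e,V)$ the *shape* of $\delta$. There are $O(1)$ shapes, and the following notions depend only on the shape.

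- Distinct rows $j,j'$ are *linked* if $e_j+e_{j'}\le r-2$.
- A set $J$ of rows is *closed* if $\sum_{j\in J}\delta_j=0$ and no row in $J$ is linked to a row outside $J$. The first condition says that $\mathbf 1_J\in V^\perp$.
- A row is a *root* if every closed set containing it has at least $g+1$ elements.
- The matrix and its shape are *good* if there is a root.

Complements of closed sets are closed. A zero row forms a closed set by itself, so roots are nonzero rows.

*Claim 2.2* For some constant $c_1>0$, there is a set $\mathcal C\subseteq\Omega$ with $|\mathcal C|\ge c_1q^{(g+1)r-g+1}m^{-\ell}$ in which all differences of distinct members are good.

*Proof* We count the matrices $\delta$ that are not good. Let $j_0$ minimize $e_j$, and let $e_0$ be the minimum. Let $M$ consist of $j_0$ and the rows linked to it. A closed set that omits $j_0$ is disjoint from $M$.

Every row lies in a closed set of size at most $g$. Applying this to $j_0$ gives $|M|\le g$ and, by complementation, a closed set $J_1$ of size at least $g+1$ that omits $j_0$. Choose $j_1\in J_1$ and a closed set of size at most $g$ containing $j_1$. Let $J_2$ be that set or its complement, whichever omits $j_0$. Then $J_2$ is nonempty. Also $J_2\ne J_1$, since it either has at most $g$ elements or omits $j_1$.

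The equations $\sum_{j\in J_1}\delta_j=0$ and $\sum_{j\in J_2}\delta_j=0$ are thus independent and involve no row of $M$. Together with $\sum_j\delta_j=0$, they determine row $j_0$ and two rows outside $M$ from the other $2g-2$ rows.

At least $g-1$ of those other rows lie outside $M$. Such a row has $e_j\ge r-1-e_0$, and so has at most $q^{e_0+1}$ possible values. Every row has at most $q^{r-e_0}$ possible values. There are $O(1)$ choices of $(j_0,e_0,M,J_1,J_2)$, so the number of matrices that are not good is
$$O\bigl(q^{(g-1)(e_0+1)}q^{(g-1)(r-e_0)}\bigr)=O\bigl(q^{(g-1)(r+1)}\bigr).$$
Now select $\mathcal C$ greedily, as in the Gilbert–Varshamov bound, and use (7). □

Associate with each $x\in\Omega$ the following $D=mr+b^m$ *coordinates*: the first $i$ blocks of $x_j$, for $1\le i\le r$ and each row $j$, and the row combinations $c^\top x$, for $c\in\mathbb F_b^m$. Put $L=\lceil q^{1/D}\rceil$. A *sunflower* is a set of $L+1$ matrices on which each coordinate is either constant or injective.

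The Erdős–Rado lemma [17] states that any family of more than $D!\,L^D$ sets of size $D$ contains $L+1$ sets whose pairwise intersections coincide. Apply it to the sets of (coordinate, value) pairs. It follows that all but at most $D!\,L^D$ members of $R_i\cap\mathcal C$ lie in a sunflower contained in $R_i\cap\mathcal C$.

Suppose, for a contradiction, that

$$(S+1)\,D!\,L^D<|\mathcal C|.\tag{9}$$

Then there is $x^*\in\mathcal C$ such that every $R_i$ containing $x^*$ also contains a sunflower of members of $\mathcal C$ that includes $x^*$. Fix one for each such $R_i$. There are at most $S+1\le q^{mr}$ of them. We will construct a nonnegative local function that is positive at $x^*$ and has a zero in each of these sunflowers.

Put $d=\lfloor\sqrt\kappa\rfloor$. Take $\kappa^2$ copies of each good shape and call them *types*. Let $\mathcal T$ be the set of types, so $|\mathcal T|=O(\kappa^2)$. Write $(e^\tau,V^\tau)$ for the shape of type $\tau$, and fix a root $\rho(\tau)$. Make the following choices independently and uniformly:

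- a matrix $\Theta\in\mathbb F_b^{\ell\times d}$;
- for each type $\tau$, an $m\times d$ matrix $Y^\tau$ with columns in $V^\tau$;
- for each row index $j$ and each word of between $1$ and $r$ blocks, a *label* in $\mathcal T$.

Set $\chi_j^\tau(x)=1$ if $x_j$ first differs from $x_j^*$ in block $e_j^\tau+1$, and the prefix of $x_j$ ending with that block has label $\tau$. Otherwise set $\chi_j^\tau(x)=0$. For each $j$ and $x$, at most one type has $\chi_j^\tau(x)=1$.

Let $\nu(x)$ count the violations of the following conditions, one for each row in (a) and one for each type and linked pair in (b).

(a) If $x_j\ne x_j^*$, then some type $\tau$ has $\chi_j^\tau(x)=1$ and $(x_j-x_j^*)\Theta=Y_j^\tau$.

(b) If $j,j'$ are linked in the shape of $\tau$, then $\chi_j^\tau(x)=\chi_{j'}^\tau(x)$.

Define
$$f(x)=1-\sum_{\tau\in\mathcal T}\chi^\tau_{\rho(\tau)}(x)+m\,\nu(x).$$
Condition (a) involves one row. Condition (b) involves two prefixes with $e_j^\tau+e_{j'}^\tau+2\le r$ blocks in total. Hence $f$ is local. Clearly $f(x^*)=1$.

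*Claim 2.3* With probability $1-o(1)$, $f$ is nonnegative on $\Omega$.

*Proof* Consider pairwise disjoint sets of rows $(J_\tau)_{\tau\in\mathcal T}$. If $\mathbf 1_{J_\tau}\notin(V^\tau)^\perp$ for some $\tau$, then $\sum_\tau\sum_{j\in J_\tau}Y_j^\tau$ is uniform in $\mathbb F_b^d$. There are $(|\mathcal T|+1)^m=o(b^d)$ such families of sets. So, with probability $1-o(1)$, every family satisfies

$$\sum_\tau\sum_{j\in J_\tau}Y_j^\tau=0\quad\Longrightarrow\quad\mathbf 1_{J_\tau}\in(V^\tau)^\perp\ \text{ for all }\tau.\tag{10}$$

Assume this, and let $x\in\Omega$. The sum in the definition of $f$ is at most $m$, so $f(x)>0$ if $\nu(x)\ge1$.

If $\nu(x)=0$, put $J_\tau=\{j:\chi_j^\tau(x)=1\}$. By (a), these sets partition the rows in which $x$ differs from $x^*$, and the sum in (10) equals $\sum_j(x_j-x_j^*)\Theta=0$. By (10) and (b), each $J_\tau$ is closed for the shape of $\tau$. Thus $|J_\tau|\ge g+1$ whenever $\rho(\tau)\in J_\tau$. The sets are disjoint and $m=2g+1$, so this happens for at most one type. Hence $f(x)\ge0$. □

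*Claim 2.4* For any fixed sunflower in $\mathcal C$ containing $x^*$, the probability that $f$ has no zero in it is $o(q^{-mr})$, uniformly over such sunflowers.

*Proof* Let $\Delta$ consist of the $L$ nonzero differences $x-x^*$ in the sunflower. Since each coordinate is constant or injective, these differences have a common shape $(e,V)$, which is good. Moreover, $\delta\mapsto c^\top\delta$ is injective on $\Delta$ for every $c\notin V^\perp$.

Let $\theta\in\mathbb F_b^\ell$ be uniform. Each $\delta\theta$ is uniform in $V$. The vectors $\delta\theta$ and $\delta'\theta$ are independent unless $c^\top\delta=c'^\top\delta'\ne0$ for some $c,c'$. By injectivity, this holds for at most $b^{2m}$ matrices $\delta'$ for each $\delta$.

Consequently, for nonempty $\Delta'\subseteq\Delta$ and $y\in V$, the number of $\delta\in\Delta'$ with $\delta\theta=y$ has mean at least $|\Delta'|/b^m$ and variance at most $b^{2m}|\Delta'|$. Chebyshev's inequality and a union bound give

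$$P\bigl\{\text{some }y\in V\text{ is attained fewer than }|\Delta'|/(2b^m)\text{ times}\bigr\}\le\frac{4b^{5m}}{|\Delta'|}.\tag{11}$$

Reveal the columns $\theta_1,\dots,\theta_d$ of $\Theta$ in order. Call $Y\in V^i$ *heavy* if at least $L/(2b^m)^i$ matrices $\delta\in\Delta$ satisfy $(\delta\theta_1,\dots,\delta\theta_i)=Y$. The empty sequence is heavy, and every heavy sequence has a heavy extension by the pigeonhole principle. Say that step $i$ *fails* if some extension of a heavy sequence of length $i-1$ is not heavy.

By (11), conditionally on the earlier columns, a step fails with probability at most
$$b^{md}\cdot4b^{5m}(2b^m)^d/L\le L^{-1/2}$$
for large $\kappa$, because $d=o(\log L)$. Put $c_0=2mrD+1$. The probability of at least $c_0$ failures is at most $d^{c_0}L^{-c_0/2}=o(q^{-mr})$. With fewer failures, at least a fraction $b^{-mc_0}$ of $V^d$ is heavy.

Fix such a $\Theta$. There are $\kappa^2$ types of shape $(e,V)$. The probability that none has $Y^\tau$ heavy is at most $\exp(-\kappa^2b^{-mc_0})=o(q^{-mr})$.

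Now fix a type $\tau$ of this shape with $Y^\tau$ heavy. For large $\kappa$, at least $\sqrt L$ members $x\ne x^*$ of the sunflower satisfy $(x-x^*)\Theta=Y^\tau$. In each row with $e_j<r$, their prefixes of $e_j+1$ blocks are pairwise distinct. So, independently for these members, all of these prefixes of $x$ have label $\tau$ with probability at least $|\mathcal T|^{-m}$. The probability that this happens for none of them is at most $\exp(-\sqrt L\,|\mathcal T|^{-m})=o(q^{-mr})$.

When it happens for $x$, we have $\chi_j^\tau(x)=1$ exactly for the rows with $e_j<r$, and the indicators of all other types vanish. Linked rows and roots have $e_j<r$. Hence $\nu(x)=0$ and $f(x)=0$. □

By Claims 2.3 and 2.4 and a union bound, for large $\kappa$ some choice of $f$ is nonnegative and has a zero in every $R_i$ containing $x^*$. Since $f(x^*)=1$, this contradicts Claim 2.1. So (9) is false. As $L^D\le2^Dq$, Claim 2.2 gives
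$$S+1\ge c_2\,q^{(g+1)r-g}\,m^{-r\kappa}$$
for a constant $c_2>0$. Since $p=\Theta((mb)^{r\kappa})$,

$$\frac{\log S}{\log p}\ge\frac{(g+1-g/r)\log b-\log m}{\log b+\log m}-o(1).$$

Choose $r$ and $b$ so large that the fraction on the right exceeds $g+1-\eta/2$. Since $g+1=\lceil m/2\rceil$, the theorem follows. □

Combining the two theorems determines the worst-case size for an odd number of rows.

**Corollary 1** *For each fixed odd $m$, the maximum over all scenarios of $\operatorname{xc}(\operatorname{conv}F)$, and likewise of $\operatorname{xc}(\operatorname{conv}E)$, is*
$$\bigl(n+p^{(m+1)/2}\bigr)\,p^{o(1)}$$
*as $p\to\infty$, uniformly in $n\ge2p$. In particular, it is $n^{(m+1)/2+o(1)}$ for each fixed $\epsilon\in(0,1/2]$.*

## 5 Concluding remarks

For equally likely scenarios and fixed $\epsilon$, two rows can be convexified together with $n^{3/2+o(1)}$ inequalities, and three rows with $n^{2+o(1)}$. When $m$ is large, Theorem 1 can be applied to small groups of rows. If the groups cover all rows, the resulting relaxation implies the single-row hulls of [1], and Example 1 shows that it can be strictly stronger in the variables $(v,z,w)$.

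Our bounds count inequalities, not nonzero coefficients. The constants in Lemma 1 are large, and we make no claim about computational performance. As in [1], the convex hull does not take the constraints $x\in X$ into account.

For even $m$, we have shown only that the optimal exponent lies between $m/2$ and $(m+1)/2$. Determining it remains open, already for two rows. Unequal probabilities would need another idea, because the tables $\Psi$ would then be knapsack value functions, which need not be convex.
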